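# Tied stock levels and the worst-case regret of demand learning with limited price changes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the backlog pricing and inventory system of Chen and Chao (2019), in which a firm learns its demand over $T$ periods with at most $m$ price changes. Because stock is discrete, several stock levels can be optimal at once, each with its own price. We determine what such ties cost in the worst case, assuming a smooth customer response with strongly concave revenue. Let $\kappa$ be the largest number of simultaneously optimal levels in a class of instances. For well-separated demand and a nondegenerate class with $\kappa\ge2$, the minimax regret is $\Theta(T^{1/(2-2^{-m})})$ for $1\le m<\kappa$ and $\Theta(\sqrt T)$ for $m\ge\kappa$. This drop does not occur if the dates of the changes are predetermined. Thus $K$ changes always give $O(\sqrt T)$ regret in a well-separated system with $K$ stock levels, and we show that all $K$ can be needed for linear and exponential demand. For two-parameter linear, logit or exponential demand, the minimax regret near a nondegenerate two-level tie is $\Theta(T^{1/(2-2^{1-m})})$ for every $m\ge2$.

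**KEYWORDS** Backlog inventory control; limited price changes; discrete stock levels; minimax regret

## 1. Introduction

A retailer can be indifferent between stocking little at a high price and stocking more at a lower one. Suppose that 0, 1 or 2 customers arrive with probabilities $1/4,1/2,1/4$, and that each buys with probability $1-p/9$. Let the unit holding and backlog costs be $1$ and $77/4$. Stocking one unit at price $5.8$ and stocking two units at price $4$ then both earn the optimal profit $7/9$. Near such a tie, an arbitrarily small revision of the demand estimate calls for a large change of price.

Chen and Chao (2019) analyze this system under a limit on price changes. They obtain regret $O(T^{1/(m+1)})$ with $m$ changes for well-separated demand, and $O(\sqrt T)$ with $k$ changes for $k$-parameter demand. They assume that the optimal price and stock level are unique. However, a firm that does not know its demand also does not know how close the second-best stock level is. We therefore ask how many price changes it needs in order to be protected against near ties.

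The answer is governed by the largest number $\kappa$ of levels that can be tied. Write
$$\beta_m=\frac1{2-2^{-m}},\qquad\text{so that}\qquad \beta_1=\tfrac23,\quad\beta_2=\tfrac47,\quad\beta_3=\tfrac8{15}.$$
Under the concavity assumption of Section 2, we prove the following rates for fixed $m\geq1$. The upper and lower bounds match without logarithmic factors. "Regular" is a nondegeneracy condition defined in Section 2, and it includes $\kappa\ge2$.

| Class of instances | Price changes | Minimax regret |
|---|---|---|
| Well-separated, regular | $m$, predetermined dates | $\Theta(T^{\beta_m})$ |
| Well-separated, regular | $m<\kappa$, data-driven dates | $\Theta(T^{\beta_m})$ |
| Well-separated, regular | $m\ge\kappa$, data-driven dates | $\Theta(\sqrt T)$ |
| Two parameters, Assumption 2, small regular ball around a two-level tie | $m\ge2$, data-driven dates | $\Theta(T^{\beta_{m-1}})$ |

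In the well-separated case, letting the data choose the dates does not improve the worst-case rate until the budget reaches $\kappa$. At that point it achieves what a predetermined schedule cannot achieve with fewer than about $\log_2\log T$ changes.

The lower bounds persist when the worst case is taken only over instances with a unique optimum. The constants in the bounds of Chen and Chao (2019) must therefore depend on the instance. We give one policy for well-separated demand that attains both their instance-wise rate and the minimax rate.

### 1.1. Comparisons with the literature

Broder and Rusmevichientong (2012) study well-separated and general parametric pricing without inventory. Limits on price changes are considered by Broder (2011) and, for finitely many demand curves, by Cheung et al. (2017). Chen and Chao (2019) add replenishment decisions, and Chen et al. (2020) obtain the rate $T^{1/(m+1)}$ with censored demand. To our knowledge, the effect of ties on the required number of price changes has not been studied.

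In the discrete newsvendor problem, it is known that near ties raise the worst-case regret to order $\sqrt T$; see Besbes and Muharremoglu (2013) and Katehakis et al. (2020). Our Theorem 2(a) is the analogous statement. In those models the tied decisions can be exchanged freely, whereas here every exchange uses a price change.

The exponents $\beta_m$, the grid (3), and the device of starting a round with the arm that ended the previous one come from the batched bandits of Perchet et al. (2016); see also Gao et al. (2019). The closest methodological work is Simchi-Levi and Xu (2023). They characterize bandits with a switching budget up to logarithmic factors, obtaining $T^{\beta_{m-1}}$ for two arms, and we borrow their idea of forcing switches in consecutive time windows. In their model no finite budget gives $\sqrt T$ regret, so there is no counterpart of the threshold $\kappa$. Our "arms" are also unknown points in a continuum of prices. Altschuler and Talwar (2018) treat switching budgets under full feedback, but with adversarial losses.

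Our algorithms use successive elimination (Even-Dar et al., 2006), horizon-dependent confidence radii in the spirit of Audibert and Bubeck (2009), and data-dependent round lengths, which appear in Esfandiari et al. (2021).

### 1.2. Structure of this article

Section 2 defines the model and the classes of instances. Section 3 states the algorithms and the regret bounds, Section 4 shows that the classes in question exist, and Section 5 concludes. All proofs are in the Appendix.

## 2. Model formulation

In period $t$ the firm chooses a price $p_t$ from a compact interval $\mathcal P$ of positive prices. It also chooses an order-up-to level $y_t\ge x_t$ from a set $\mathcal Y\subseteq\{0,\dots,d\}$ of $K\ge2$ consecutive integers, where $x_t$ is the starting inventory and $x_1=0$.

Then $D_t$ customers arrive, independently across periods, with $P(D_t=n)=w_n$ for $n=0,\dots,d$. Each buys independently with probability $r(p_t,z)$, where $z$ lies in a compact convex set $\mathcal Z\subset\mathbb R^k$. The firm observes the arrivals and their decisions. With $S_t$ purchases, $x_{t+1}=y_t-S_t$. The unit holding and backlog costs are $h,b>0$.

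An *instance* is a pair $\theta=(z,w)$. Let $\mu=\sum_n nw_n$, let $B(n,r)$ denote a binomial variable, and put $r=r(p,z)$. The one-period profit is $G(p,y,\theta)=\sum_nw_ng_n(p,y,z)$, where
$$g_n(p,y,z)=npr-h(y-nr)-(h+b)\,E[B(n,r)-y]^+ .\tag{1}$$

The following assumption is in force throughout.

**Assumption 1.** The function $r$ is twice continuously differentiable near $\mathcal P\times\mathcal Z$, with $0<r<1$, $r_p<0$ and $r\,r_{pp}<2r_p^2$.

The last inequality says that revenue is strongly concave in the purchase probability. It holds for linear, logit and exponential responses. Each level $y$ then has a unique best price $p^*_y(\theta)$, with profit $V_y(\theta)$. Define
$$V=\max_yV_y,\qquad \Delta_y=V-V_y,\qquad A(\theta)=\{y:\Delta_y(\theta)=0\}.$$
The clairvoyant earns $V(\theta)$ in every period, so the regret of a possibly randomized policy is
$$R(T,\theta)=E\sum_{t=1}^T\big[V(\theta)-G(p_t,y_t,\theta)\big].\tag{2}$$

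The firm knows that $\theta$ belongs to a compact *class* $\Theta$ on which $w_0<1$. The *worst-case regret* is $\sup_{\Theta}R(T,\theta)$, and the *multiplicity* of the class is
$$\kappa=\max_{\theta\in\Theta}|A(\theta)|\le K.$$
Interiors and closed balls are taken in the affine space $\{(z,w):\sum_n w_n=1\}$.

An instance $\theta$ is an *interior tie* if $|A(\theta)|\ge2$, $z$ is interior to $\mathcal Z$, every $w_n>0$, and $p^*_y(\theta)$ is interior to $\mathcal P$ for each $y\in A(\theta)$.

**Definition.** A class is *regular* if its interior contains interior ties with $\kappa$ optimal levels, and no single price is optimal at all of these ties.

The second requirement prevents the firm from knowing an optimal price for all the hardest instances in advance. Regularity is used only for lower bounds.

All bounds below hold for sufficiently large $T$. Constants may depend on the model, the class and $m$, but not on $T$ or on the instance.

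## 3. Learning algorithms and their regrets

Each algorithm specifies a price and a target level $\hat y$, and orders up to $\max\{x_t,\hat y\}$.

### 3.1. Well-separated customer response

In this subsection $k=1$ and $\partial_zr\ne0$ on $\mathcal P\times\mathcal Z$. Under Assumption 1, this is the Fisher information condition of Chen and Chao (2019).

After $s$ periods, let $\hat w$ be the empirical arrival distribution and $\bar S$ the average number of purchases. The estimate $\hat\theta_s$ minimizes, over $\Theta$, the Euclidean distance between $(\hat w,\bar S)$ and
$$\Phi_s(\theta)=\Big(w,\ \frac{\mu}{s}\sum_{t\le s}r(p_t,z)\Big).$$

The first algorithm uses predetermined dates. Put
$$a=T^{\beta_m},\qquad t_i=\big\lceil a^{\,2-2^{1-i}}\big\rceil,\quad i=1,\dots,m+1,\tag{3}$$
so that $t_{m+1}=T$.

**Algorithm I**

*Step 1: Initial stage.* Use any fixed price and target through period $t_1$.

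*Step 2: Reoptimization.* After period $t_i$, for $i=1,\dots,m$, choose $\hat y\in A(\hat\theta_{t_i})$. Use target $\hat y$ and price $p^*_{\hat y}(\hat\theta_{t_i})$ through period $t_{i+1}$.

The second algorithm prepares one price for each plausible level and abandons a level only when the data reject it. Its review dates are those $s_i=2^i\lceil\sqrt T\rceil$, $i\ge0$, that are less than $T$. Its tolerances are $\rho_i=(T/s_i)^{1/4}s_i^{-1/2}$.

**Algorithm II**

*Step 1: Price menu.* Use any fixed price and target through period $s_0$. Set $\hat p_y=p_y^*(\hat\theta_{s_0})$ for every $y$, and let $A_{-1}=\mathcal Y$.

*Step 2: Elimination.* After period $s_i$, set
$$A_i=\Big\{y\in A_{i-1}:\ V_y(\hat\theta_{s_i})\ge\max_{y'\in A_{i-1}}V_{y'}(\hat\theta_{s_i})-2\rho_i\Big\}.$$

*Step 3: Pricing and replenishment.* If $i=0$, or if the current target is not in $A_i$, move to any target $y\in A_i$ and to the price $\hat p_y$. Otherwise keep both decisions.

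**Theorem 1.** *For any class with well-separated response:*

*(a) Algorithm I makes at most $m$ price changes and has worst-case regret $O(T^{\beta_m})$.*

*(b) Algorithm II makes at most $\kappa$ price changes and has worst-case regret $O(\sqrt T)$.*

On a regular class, one of these two algorithms is rate-optimal for every budget.

**Theorem 2.** *For any regular class there is $c>0$, independent of $m$, such that the worst-case regret is at least:*

*(a) $c\sqrt T$, for every policy;*

*(b) $cT^{\beta_m}$, for every policy that can change its price only at $m\ge1$ predetermined dates;*

*(c) $cT^{\beta_m}$, for every policy that makes at most $m$ price changes, if $1\le m<\kappa$.*

The reason for (c) is as follows. Whichever tied level the firm is pricing for, a perturbation that it cannot yet detect makes that level inferior and leaves the others tied. This can be repeated until only one level remains. Since $\beta_m-\frac12\ge2^{-m-2}$, part (b) also shows that a predetermined schedule needs at least $\log_2\log T-O(1)$ changes for $O(\sqrt T)$ regret.

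Protection against ties does not worsen the rate on instances far from a tie. Let $\operatorname{gap}(\theta)$ be the difference between the two largest of the values $V_y(\theta)$.

**Theorem 3.** *For any class with well-separated response and any $m\ge1$, there is a policy with at most $m$ price changes that has both of the following properties.*

*(a) Its worst-case regret is $O(T^{\beta_m})$ if $m<\kappa$, and $O(\sqrt T)$ if $m\ge\kappa$.*

*(b) Its regret is $O(T^{1/(m+1)})$, uniformly over instances with $\operatorname{gap}(\theta)\ge2T^{-1/(4m+4)}$.*

### 3.2. General customer response

When $k\ge2$, sales at one tied price no longer reveal the profit at another, and the threshold disappears.

**Assumption 2.** For $p\neq p'$, the gradients $\nabla_zr(p,z)$ and $\nabla_zr(p',z)$ are linearly independent.

The two-parameter linear, logit and exponential responses all satisfy this assumption.

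For the algorithm, let $k=2$, let $\theta^0$ be an interior tie with $A(\theta^0)=\{y,y'\}$, and let $\Theta$ be a small ball around $\theta^0$. Put
$$\Lambda=V_y-V_{y'},\qquad q=m-1,\qquad a=T^{\beta_q},\qquad L_1=\lceil a\rceil.$$
Round $i$ consists of two blocks of $L_i$ periods, at prices $p$ and $p'$. At its end, $\hat\theta_i\in\Theta$ is the least-squares fit of $(w,\mu r(p,z),\mu r(p',z))$ to that round's empirical arrival distribution and two purchase averages.

**Algorithm III**

*Step 1: Anticipating the tie.* Use $(p^*_y(\theta^0),y)$ for $L_1$ periods. Let $\tilde\theta\in\Theta$ minimize the distance between $(\hat w,\bar S,0)$ and
$$\Psi(\theta)=\big(w,\ \mu\,r(p^*_y(\theta^0),z),\ \Lambda(\theta)\big).$$
Complete round 1 with $L_1$ periods at $(p^*_{y'}(\tilde\theta),y')$.

*Step 2: Alternation.* For $i=1,\dots,q-1$, set
$$L_{i+1}=\left\lceil \frac{a}{|\Lambda(\hat\theta_i)|+L_i^{-1/2}}\right\rceil.$$
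In round $i+1$ use the pairs $(p^*_y(\tilde\theta),y)$ and $(p^*_{y'}(\tilde\theta),y')$, beginning with the one already in force.

*Step 3: Commitment.* Use a pair that is optimal for $\hat\theta_q$ until the horizon ends.

Step 1 saves a price change. If the instance is close to a tie, the second exploration price is already nearly optimal. Step 2 shortens the rounds when the apparent gap is large, which avoids a logarithmic factor.

**Theorem 4.** *Let $k=2$, let Assumption 2 hold, and let $\Theta$ be a sufficiently small ball around an interior tie with two optimal levels. For $m\ge2$, Algorithm III makes at most $m$ price changes and has worst-case regret $O(T^{\beta_{m-1}})$.*

**Theorem 5.** *Let $k\ge2$, let Assumption 2 hold, and let $\Theta$ be regular with $\kappa=2$. For each $m\ge2$, every policy with at most $m$ price changes has worst-case regret $\Omega(T^{\beta_{m-1}})$.*

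In particular, on these classes two changes cannot give a worst-case regret below order $T^{2/3}$, and no fixed number of changes gives $O(\sqrt T)$.

**Remark.** For a fixed policy and horizon, regret is continuous in $\theta$. By Lemma 2 below, the instances used to prove Theorems 2 and 5 are limits of instances with a unique, interior optimum. Both theorems therefore remain true when the supremum is restricted to such instances. They also hold for every larger class.

## 4. Examples of ties

By continuity, a tie occurs on every path of instances along which the optimal stock level changes. The next result shows that regularity is then a mild requirement.

**Proposition 1.** *Let $\theta^0$ be an interior tie with $A=A(\theta^0)\subseteq\{1,\dots,d-1\}$. If $|A|=2$, or if $d\ge2+\sum_{y\in A}y$, then every sufficiently small ball around $\theta^0$ is regular with $\kappa=|A|$.*

In the opening example, take $\mathcal P=[3,7]$ and $\mathcal Y=\{1,2\}$. As functions of $r$, the two profits are
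$$10r-\tfrac{225}{16}r^2-1\qquad\text{and}\qquad 10r-9r^2-2,$$
and both have maximum $7/9$. Small balls around this instance are regular, as shown in A.7.

If the response is modeled as $1-zp$, the minimax regret on such a ball has order $T^{2/3}$ with one change and $\sqrt T$ with two. If it is modeled as $z_1-z_2p$, the orders are $T^{2/3}$, $T^{4/7}$ and $T^{8/15}$ with two, three and four changes.

Ties of every multiplicity occur for standard response curves.

**Proposition 2.** *Let $r(p,z)=1-zp$ or $r(p,z)=e^{-zp}$. For every $K\ge2$ there are $\mathcal P$, $\mathcal Z$, $d$, $h$, $b$, a set of $K$ consecutive levels, and a regular class with $\kappa=K$.*

The construction uses purchase probabilities near one and a large holding cost. Its purpose is to show that $K$ changes, which always suffice for $O(\sqrt T)$ regret by Theorem 1(b), can also be necessary.

## 5. Conclusion

Replenishment is unrestricted in this system, yet the discreteness of stock determines how many price changes the firm needs. On regular well-separated classes, optimal worst-case regret requires one change for each level that can be tied, at dates chosen from the data. With two parameters and a regular two-level tie, every additional change improves the exponent and no finite budget reaches $\sqrt T$.

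Our two-parameter upper bound is local. We leave open the exact exponents for large two-parameter classes, for three or more parameters, and for censored demand.

## Appendix

The symbols $c$ and $C$ denote positive constants that may change from line to line.

### A.1. Preliminaries

**Lemma 1.** *For $\theta,\theta'\in\Theta$:*

*(a) $V_y(\theta)-G(p,y,\theta)\ge c\,(p-p_y^*(\theta))^2$.*

*(b) $V_y$ and $p_y^*$ are Lipschitz, and $V_y(\theta)-G(p^*_y(\theta'),y,\theta)\le C\|\theta-\theta'\|^2$.*

*(c) At an interior tie, the optimal levels have distinct prices.*

*Proof.* For $n\ge1$,
$$\frac{d}{dr}E[B(n,r)-y]^+=n\,P(B(n-1,r)\ge y),\tag{4}$$
which is nondecreasing in $r$. Revenue is strongly concave in $r$, and $\mu\ge c$. Hence $G$ is strongly concave in $r$. Since $|r_p|\ge c$, part (a) follows.

For (b), put $F(p)=G(p,y,\theta)-G(p,y,\theta')$. Both $|F|$ and $|F'|$ are at most $C\|\theta-\theta'\|$, and the first bound makes $V_y$ Lipschitz. With $p=p_y^*(\theta)$ and $p'=p_y^*(\theta')$,
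$$c(p-p')^2\le V_y(\theta)-G(p',y,\theta)\le F(p)-F(p')\le C\|\theta-\theta'\|\,|p-p'|.$$
This gives the other two claims.

For (c), note that $w_d>0$, so by (4) the derivative of $G$ in $r$ is strictly increasing in $y$. Two levels cannot satisfy the first-order condition at the same price. ∎

The maximizers are unique and continuous, so the envelope theorem shows that $V_y$ is continuously differentiable near an interior tie. Its gradient in $w$ is the vector $g^y=(g_n(p_y^*,y,z))_{n=0}^d$. For a tied level, the first-order condition in $p$ gives
$$\nabla_zV_y=\alpha_y\nabla_zr(p_y^*,z),\qquad \alpha_y=-\mu r/r_p>0.\tag{5}$$

**Lemma 2.** *Let $\theta^0$ be an interior tie, $A=A(\theta^0)$ and $y_0\in A$. The map $w\mapsto(V_y-V_{y_0})_{y\in A\setminus\{y_0\}}$ has surjective derivative at $\theta^0$ along the simplex. Consequently there is a Lipschitz family $\theta(\xi)=(z^0,w(\xi))$, defined for small $\xi\in\mathbb R^A$ and with $\theta(0)=\theta^0$, such that*
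$$\Delta_y(\theta(\xi))=\xi_y\ \text{ for } y\in A,\qquad\text{whenever }\min_y\xi_y=0.$$

*Proof.* Suppose that $\sum_{y\in A}c_yg^y$ is a constant vector and $\sum c_y=0$. We must show that all $c_y$ vanish. Averaging against $w^0$ shows that the constant is $\sum c_yV_y=0$.

Take second differences in $n$, centered at $n=1,\dots,d-1$. By (1), they vanish identically for $g^0$ and $g^d$. For $1\le y\le d-1$, they vanish for $n<y$ and are nonzero at $n=y$. This triangular structure gives $c_y=0$ for $1\le y\le d-1$. The coordinate $n=0$ then gives $c_d=0$, and $\sum c_y=0$ gives $c_0=0$.

The inverse function theorem now provides $w(\xi)$ with $V_y-V_{y_0}=\xi_{y_0}-\xi_y$. Levels outside $A$ remain suboptimal for small $\xi$. ∎

Let $\ell(p,\theta)=V(\theta)-\max_yG(p,y,\theta)$. Every policy satisfies $R(T,\theta)\ge E\sum_t\ell(p_t,\theta)$. Given an interior tie $\theta^0$, partition $\mathcal P$ into *cells* $I_y$, $y\in A(\theta^0)$, according to the nearest price $p_y^*(\theta^0)$.

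**Lemma 3.** *For $\theta$ near $\theta^0$ and $p\in I_y$,*
$$\ell(p,\theta)\ge c\big[\Delta_y(\theta)+(p-p_y^*(\theta))^2\big].$$

*Proof.* By Lemma 1(a), $\ell(p,\theta)\ge\min_{j}[\Delta_j(\theta)+c(p-p^*_j(\theta))^2]$. For $j\notin A(\theta^0)$, the gap $\Delta_j$ is bounded away from zero. For the other $j\ne y$, so is $|p-p_j^*|$, by Lemma 1(b,c). The term $j=y$ is bounded above, and the claim follows. ∎

**Lemma 4.** *In the well-separated case, every policy satisfies $P(\|\hat\theta_s-\theta\|>x)\le Ce^{-csx^2}$.*

*Proof.* The derivative $\partial_zr$ has a fixed sign and is bounded away from zero, and $\mu\ge c$. Hence $\|\theta-\theta'\|\le C\|\Phi_s(\theta)-\Phi_s(\theta')\|$ for every price sequence. The definition of $\hat\theta_s$ then gives
$$\|\hat\theta_s-\theta\|\le2C\|(\hat w,\bar S)-\Phi_s(\theta)\|.$$
Each coordinate on the right is an average of bounded martingale differences, so Azuma's inequality applies. ∎

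**Carry-over inventory.** While inventory exceeds the target, it falls in each period with conditional probability at least $(1-w_0)\min r\ge c$. Once it is at or below the target, it stays so until the target changes. Each target is therefore missed for $O(1)$ periods in expectation.

Our algorithms use $O(1)$ targets, and their observations do not depend on inventory. At an additive cost of $O(1)$, we may thus assume that targets are always attained.

### A.2. Proof of Theorem 1

For fixed $m$ and large $T$, the grid (3) satisfies
$$t_{i+1}\ge2t_i,\qquad a/2\le t_{i+1}/\sqrt{t_i}\le2a,\qquad T\le a^2.\tag{6}$$

(a) A pair that is optimal for $\hat\theta$ loses at most $C\|\hat\theta-\theta\|$ per period. By Lemma 4 and (6), the regret is at most $Ct_1+C\sum_it_{i+1}/\sqrt{t_i}\le Ca$.

(b) By compactness, there is $\delta>0$ such that every instance of $\Theta$ has at most $\kappa$ levels with $\Delta_y\le\delta$. Since $\hat\theta_{s_0}\in\Theta$ and $\rho_0\le T^{-1/8}$, we have $|A_0|\le\kappa$ for large $T$. The price changes once at $s_0$, and afterwards only when a member of $A_0$ is eliminated. The sets $A_i$ are nonempty, so there are at most $\kappa$ changes.

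Let
$$e_i=\max_y|V_y(\hat\theta_{s_i})-V_y(\theta)|,\qquad \zeta=\sum_i(e_i-\rho_i)^+,\qquad u_i=T/s_i>1.$$
The $u_i$ form a geometric sequence, so Lemmas 1(b) and 4 give
$$E\zeta\le CT^{-1/2}\sum_i\sqrt{u_i}\,e^{-c\sqrt{u_i}}\le CT^{-1/2}.$$

Put $v_i=\max_{y\in A_i}V_y(\theta)$. If the best level of $A_{i-1}$ is eliminated at $s_i$, the empirical leader survives and has true value at least $v_{i-1}+2\rho_i-2e_i$. In all cases, therefore, $v_{i-1}-v_i\le2(e_i-\rho_i)^+$. Every $y\in A_i$ also satisfies $V_y(\theta)\ge v_{i-1}-2\rho_i-2e_i$. Together these inequalities give
$$\Delta_y(\theta)\le4\rho_i+2\zeta\qquad\text{for all }y\in A_i.$$

By Lemma 1(b), using $\hat p_y$ adds at most $C\|\hat\theta_{s_0}-\theta\|^2$ per period. The stage following $s_i$ has at most $s_i$ periods. Hence
$$R(T,\theta)\le Cs_0+4\sum_is_i\rho_i+2T\,E\zeta+CT/s_0\le C\sqrt T,$$
because $\sum_is_i\rho_i=\sqrt T\sum_iu_i^{-1/4}\le C\sqrt T$. ∎

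### A.3. Proof of Theorem 2

Fix a policy, and let $\bar R$ be its worst-case regret. Let $Q_t$ be the number of price changes among $p_1,\dots,p_t$.

*The first price.* Choose one of the ties in the definition of regularity. For each of its $\kappa$ optimal prices, choose another such tie at which that price is not optimal. This gives $J\le\kappa+1$ ties with no common optimal price.

By compactness, there is $\delta>0$ such that every price has $\ell\ge\delta$ at one of these ties. The law of $p_1$ does not depend on the instance, so one of them, $\theta^0$, satisfies
$$P(\ell(p_1,\theta^0)\ge\delta)\ge1/J.\tag{7}$$
We use the cells and the family $\theta(\xi)$ of this tie. Constants can be chosen to work for all $J$ ties.

The instances $\theta(\xi)$ share the same $z$, and their arrival probabilities are bounded below. The Kullback–Leibler divergence between their $s$-period histories is therefore at most $Cs\|\xi-\xi'\|^2$. By Pinsker's inequality, the total variation distance satisfies
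$$\mathrm{TV}_s(\theta(\xi),\theta(\xi'))\le C\sqrt s\,\|\xi-\xi'\|.\tag{8}$$
Histories include the policy's random seed. Below, $\mathbf e_y$ denotes a unit vector.

*(a) and (b).* Let $W$ be a deterministic set of periods whose prices are determined by the first $s$ periods. Under $\theta^0$, some cell $I_y$ contains an expected fraction at least $1/\kappa$ of these prices. For a small constant $\gamma$, (8) shows that the expected fraction under $\theta(\gamma s^{-1/2}\mathbf e_y)$ is at least $1/(2\kappa)$. Lemmas 2 and 3 yield
$$\bar R\ge c|W|/\sqrt s.\tag{9}$$
Taking $s=|W|=T$ proves (a).

Now suppose that changes can occur only after periods $\tau_1\le\dots\le\tau_m$, and put $\tau_{m+1}=T$. By (7), $\tau_1\le C\bar R$. By (9) and (a),
$$\tau_{i+1}\le\tau_i+C\bar R\sqrt{\tau_i}\le C'\bar R\sqrt{\tau_i}.$$
Taking $C'\ge C$ and iterating gives $T\le(C'\bar R)^{2-2^{-m}}$, with $C'$ independent of $m$. This proves (b).

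*(c).* Use the grid (3), and suppose that $\bar R\le\varepsilon a$ for a small constant $\varepsilon$. Put $\pi_i=(2J)^{-1}(4\kappa)^{1-i}$. For $i=1,\dots,m+1$, we construct $\xi^i\ge0$ with at most $i-1$ nonzero coordinates such that
$$P_{\theta(\xi^i)}(Q_{t_i}\ge i)\ge\pi_i.\tag{10}$$

Take $\xi^1=0$. On the event in (7), keeping the first price through period $t_1$ costs at least $\delta a$. Hence $P_{\theta^0}(Q_{t_1}\ge1)\ge1/J-\varepsilon/\delta\ge\pi_1$.

Suppose that (10) holds for some $i\le m$. For some $y$, the event
$$\mathcal E=\{Q_{t_i}\ge i,\ p_{t_i}\in I_y\}$$
has probability at least $\pi_i/\kappa$. Set $\xi^{i+1}=\xi^i+\gamma_it_i^{-1/2}\mathbf e_y$. By (8), we can choose the constant $\gamma_i>0$ so that $\mathcal E$ has probability at least $\pi_i/(2\kappa)$ under $\theta(\xi^{i+1})$.

Since $i\le m<\kappa$, the vector $\xi^{i+1}$ still has a zero coordinate. By Lemmas 2 and 3, every price in $I_y$ now loses at least $c\gamma_i/\sqrt{t_i}$ per period. On $\mathcal E$, making no change in $(t_i,t_{i+1}]$ therefore costs at least $c\gamma_ia$, by (6).

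The probability that $\mathcal E$ occurs and no such change is made is thus at most $C\varepsilon/\gamma_i$. For small $\varepsilon$ this is below $\pi_i/(4\kappa)$, which proves (10) for $i+1$.

At $i=m+1$, (10) contradicts the budget. Only finitely many $m$ are involved, so one constant serves for all of them. ∎

### A.4. Proof of Theorem 3

Use the initial price and target for $s=\lceil T^{1/(m+1)}\rceil$ periods.

- If $\operatorname{gap}(\hat\theta_s)\ge s^{-1/4}$, fix the estimated best level $\hat y$. After each period $\tau_i=\lceil T^{i/(m+1)}\rceil$, $i=1,\dots,m$, reset the price to $p^*_{\hat y}(\hat\theta_{\tau_i})$.
- Otherwise continue with Algorithm I if $m<\kappa$, and with Algorithm II if $m\ge\kappa$. This is possible because their initial stages last at least $s$ periods.

Entering the first branch with a suboptimal $\hat y$ requires $\|\hat\theta_s-\theta\|\ge cs^{-1/4}$, which has probability at most $Ce^{-c\sqrt s}$. By Lemmas 1(b) and 4, with $\tau_{m+1}=T$, this branch contributes at most
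$$Cs+CTe^{-c\sqrt s}+C\sum_{i=1}^m\tau_{i+1}/\tau_i=O(T^{1/(m+1)})$$
on every instance.

The losses in (2) are nonnegative, so the second branch contributes no more than the bound of Theorem 1. This proves (a). Under the gap condition of (b), the second branch has probability at most $Ce^{-c\sqrt s}$, which proves (b). ∎

### A.5. Proof of Theorem 4

Each round uses one change and the commitment uses one more, for a total of $q+1=m$.

By (5), Lemma 1(c) and Assumption 2, two maps have invertible derivatives at $\theta^0$. One is $\Psi$. The other is $\theta\mapsto(w,\mu r(p,z),\mu r(p',z))$, where $p$ and $p'$ are the two tied prices.

On a small ball these maps therefore have Lipschitz inverses, uniformly over nearby $p$ and $p'$. We also take the ball so small that $A(\theta)\subseteq\{y,y'\}$ on it.

Write $\Lambda=\Lambda(\theta)$, $\hat\Lambda_i=\Lambda(\hat\theta_i)$ and $\sigma_i=L_i^{-1/2}$. To define the estimates, imagine that all rounds are completed even if they run past $T$. The length $L_i$ is determined before round $i$ begins. Azuma's inequality, applied conditionally to each round, thus gives a random $Z\ge1$ with $EZ^2\le C$ such that, for all $i\le q$,
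$$\|\hat\theta_i-\theta\|\le Z\sigma_i,\qquad|\hat\Lambda_i-\Lambda|+\sigma_i\le Z\sigma_i,\qquad\|\tilde\theta-\theta\|\le C|\Lambda|+Z\sigma_1.$$

*Exploration.* Round 1 costs $O(a)$. In later rounds, Lemma 1(b) bounds the loss per period by
$$|\Lambda|+C\|\tilde\theta-\theta\|^2\le C(|\Lambda|+Z^2/a).$$
Since $|\Lambda|\le Z(|\hat\Lambda_i|+\sigma_i)$, we have $L_{i+1}|\Lambda|\le C+Za$. Also $T/a\le a$. All rounds together therefore cost at most $CZ^2a$.

*Commitment.* The definition of $L_{i+1}$ gives $\sigma_i^2\le C/a$ and
$$\sigma_{i+1}^2\le(|\Lambda|+Z\sigma_i)/a.\tag{11}$$
The pricing error after commitment costs at most $CTZ^2\sigma_q^2\le CZ^2a$. Choosing the wrong level costs a further $T|\Lambda|$ at most, and can happen only if $|\Lambda|\le Z\sigma_q$. There are then two cases.

1. Suppose that $|\Lambda|\le Z\sigma_i$ for all $i\le q$. Then (11) gives $\sigma_{i+1}^2\le2Z\sigma_i/a$, and induction yields $\sigma_i\le2Za^{-1+2^{-i}}$. As $T=a^{2-2^{-q}}$, we obtain $T|\Lambda|\le2Z^2a$.
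2. Otherwise $Z\sigma_i<|\Lambda|\le Z\sigma_{i+1}$ for some $i<q$. Then (11) gives $\Lambda^2\le2Z^2|\Lambda|/a$, so again $T|\Lambda|\le2Z^2T/a\le2Z^2a$.

Taking expectations completes the proof. ∎

### A.6. Proof of Theorem 5

Let $q=m-1$, and use the grid (3) with $q$ in place of $m$. Suppose that the worst-case regret is at most $\varepsilon a$, with $\varepsilon<1$ small. As in A.3, there is a tie $\theta^0$ with
$$P_{\theta^0}(Q_{t_1}\ge1)\ge1/(2J).$$

Fix $i\le q$ and a tied level $y$, and let $y'$ be the other tied level. Write $p_y^*$ and $p^*_{y'}$ for their prices at $\theta^0$. By Assumption 2, there is a vector $v$ with
$$v\cdot\nabla_zr(p^*_y,z^0)=0,\qquad v\cdot\nabla_zr(p^*_{y'},z^0)=1.$$
Put $\eta=\sqrt{\varepsilon/t_i}$ and $\theta^\pm=(z^0\pm\eta v,w^0)$. By (5) and Lemma 3, every price in $I_y$ loses at least $c\eta$ under $\theta^+$, and every price in $I_{y'}$ loses at least $c\eta$ under $\theta^-$.

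Define a stopped history $H$ as follows. If $p_{t_i}\notin I_y$, stop after period $t_i$. Otherwise stop at the next price change or after period $t_{i+1}$, whichever comes first. When stopping at a change, record the new price but not the demand it generates.

For every price, $|r(p,z^0\pm\eta v)-r(p,z^0)|\le C\eta$. For $p\in I_y$, Taylor's formula and Lemma 3 give the sharper estimate
$$|r(p,z^0\pm\eta v)-r(p,z^0)|^2\le C\eta^2(p-p_y^*)^2+C\eta^4\le C\eta^2\ell(p,\theta^0)+C\eta^4.$$
Purchase probabilities are bounded away from $0$ and $1$, so the chain rule gives
$$\mathrm{KL}\big(P^H_{\theta^0}\,\|\,P^H_{\theta^\pm}\big)\le C\big(\eta^2t_i+\eta^2\varepsilon a+\eta^4T\big)\le C\varepsilon .$$
The last step uses $a\le t_i$ and $T\le t_i^2$.

Let $\mathcal E$ be an event determined by $H$ on which at least $t_{i+1}/4$ periods are priced in one specified cell. Under the appropriate instance $\theta^\pm$, this event costs at least $c\eta t_{i+1}\ge c\sqrt\varepsilon\,a$. Its probability there is thus at most $C\sqrt\varepsilon$. Pinsker's inequality now gives
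$$P_{\theta^0}(\mathcal E)\le C\sqrt\varepsilon.\tag{12}$$

For $i<q$ and each $y$, apply (12) to the event that $p_{t_i}\in I_y$ and no change occurs in $(t_i,t_{i+1}]$. Summing over $i$ and $y$ gives
$$P_{\theta^0}(Q_{t_q}\ge q)\ge1/(2J)-Cq\sqrt\varepsilon.$$

On the event $\{Q_{t_q}\ge q\}$, at most one change remains. The prices in $(t_q,T]$ then form at most two constant runs, and the longer run has length at least $T/4$. If $p_{t_q}\in I_y$, the price of that run is determined by the corresponding $H$.

Split the event according to the cell of $p_{t_q}$ and the cell of the longer run. Applying (12) with $i=q$ to the four pieces gives $P_{\theta^0}(Q_{t_q}\ge q)\le C\sqrt\varepsilon$. For small $\varepsilon$ this contradicts the previous bound. ∎

### A.7. Proof of Proposition 1

On a small ball, $A(\theta)\subseteq A$, so $\kappa=|A|$. By Lemma 2, the distributions $w$ near $w^0$ with $A(z^0,w)=A$ form a $C^1$ manifold. Suppose that one price is optimal at all of these ties. By continuity and Lemma 1(c), some $p_j^*$ with $j\in A$ is then constant on the manifold near $w^0$.

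Let $\dot g_n=\partial_pg_n(p_j^*,j,z^0)$. The first-order condition gives $\dot g\cdot w=0$ on the manifold, so $\dot g$ annihilates its tangent space. Thus $\dot g=\sum_{y\in A}c_yg^y+c'\mathbf 1$, with $\sum c_y=0$. Averaging against $w^0$ gives $c'=0$. By (1) and (4), with $r$ and $r_p$ evaluated at $p_j^*$,
$$\dot g_n=n\big[r+r_p(p_j^*-b)+(h+b)\,r_p\,P(B(n-1,r)<j)\big],\qquad \dot g_0=0.$$

*Case $|A|=2$.* The coordinate $n=0$ gives $\sum c_yy=0$, so both coefficients vanish and $\dot g=0$. But $1\le j\le d-1$, so the bracket takes different values at $n=1$ and $n=d$. This is a contradiction.

*Case $d\ge2+\sum_{y\in A}y$.* Write $r_y=r(p_y^*,z^0)$. As a function of $n$, $g^y_n$ is affine apart from the term $-(h+b)E[y-B(n,r_y)]^+$. This term equals $(1-r_y)^n$ times a polynomial of degree $y-1$. Likewise, $\dot g_n$ is affine plus $(1-r_j)^n$ times a polynomial of degree exactly $j$.

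The numbers $1-r_y$ are distinct and lie in $(0,1)$. Hence $\dot g_n-\sum c_yg^y_n$ is a nonzero exponential polynomial in $n$.

By Rolle's theorem, a nonzero sum $\sum_iP_i(x)e^{\lambda_ix}$ with distinct real $\lambda_i$ has at most $\sum_i(\deg P_i+1)-1$ real zeros. Here this bound is at most $2+\sum_{y\in A}y\le d$. The function vanishes at the $d+1$ points $0,\dots,d$, which is a contradiction. ∎

For the opening example, where $d=2$, the first case shows that $p_1^*$ is not constant on nearby ties. The other price is $p_2^*=(z_1-z_2)/(2z_2)$, with $z_1=1$ in the one-parameter model, and it varies with $z_2$. By Lemma 2 and the implicit function theorem, a nearby tie exists for every nearby $z$. Small balls around the example are therefore regular.

### A.8. Proof of Proposition 2

Take $z=1$. For both responses, the revenue per customer equals $(1-r)+O((1-r)^2)$ as $r\to1$. For large integers $M$ and $N$, set
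$$\mathcal Y=\{N+1,\dots,N+K\},\qquad b=2K+2,\qquad h=2M-b.$$
Let $\mathcal P$ consist of the prices with $r=1-\lambda/N$, where $\lambda\in[1/4,K]$. Let $\mathcal Z$ be a small interval around $1$. The response is then well-separated and satisfies Assumption 1.

For $u$ in a small ball around $0\in\mathbb R^K$, define $v=\sum_{j=1}^Ku_j(\mathbf e_{j-1}-2\mathbf e_j+\mathbf e_{j+1})$. Let $D=N+X$, where
$$P(X=x)=(1+v_x)/M,\qquad x=0,\dots,M-1.$$
Then $EX=(M-1)/2$ for every $u$.

We use the identity $G=\mu pr-b(\mu r-y)-(h+b)E[y-S]^+$, where $S$ is the number of purchases. As $N\to\infty$, the number of non-buyers converges to a Poisson variable $\Pi_\lambda$. For the level $y=N+i$,
$$G+b\,EX\ \longrightarrow\ \lambda+b(\lambda+i)-2\sum_{x=0}^{M-1}(1+v_x)\,E[\Pi_\lambda+i-x]^+ .$$

Now let $M\to\infty$, and write $s=\lambda+i$. We have
$$2\sum_{x\ge0}E[\Pi_\lambda+i-x]^+=E[(\Pi_\lambda+i)(\Pi_\lambda+i+1)]=s^2+s+\lambda.$$
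The limit is therefore
$$\Gamma_i(\lambda,u)=(2K+1)s-s^2-2\sum_{j=1}^Ku_j\,P(\Pi_\lambda=j-i).$$
Both limits are uniform in $(\lambda,u)$.

At $u=0$, each $\Gamma_i$ has the unique interior maximizer $\lambda_i=K+\frac12-i$, and the maximum $(K+\frac12)^2$ is the same for all $i$. Let $U_i(u)=\max_\lambda\Gamma_i(\lambda,u)$. By the envelope theorem, the Jacobian $\mathcal J$ of $U$ at $0$ has entries $-2P(\Pi_{\lambda_i}=j-i)$. This matrix is triangular with nonzero diagonal, so it is invertible.

Fix a sufficiently small ball of vectors $u$. Choose $M$ large, then $N$ large, and then $d\ge\max\{N+M,\,2+\sum_{y\in\mathcal Y}y\}$. Finally, mix the law of $D$ with a sufficiently small weight of the uniform law on $\{0,\dots,d\}$.

The resulting functions $\tilde U_i(u)=V_{N+i}+b(M-1)/2$ are continuous and uniformly as close to $U_i$ as we wish. Their maximizing prices are interior. The map
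$$u\mapsto u-\mathcal J^{-1}\big(\tilde U(u)-U(0)\big)$$
therefore sends the ball into itself. By Brouwer's theorem it has a fixed point, at which all $K$ values $V_y$ are equal. This is an interior tie with $K$ optimal levels, and Proposition 1 supplies the regular class. ∎
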